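\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cb}{\bar c}
\newcommand{\Cth}{C_{th}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Horizon-Free Guarantee for Deterministic Selection of D2D Mobile Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user selects among $K$ mobile relays during $T$ epochs, observes only the relays it selects, and maximizes its expected reward under an expected cost budget. Ibrahim, Assaad and Sayrac gave a greedy deterministic policy for this problem with a stated approximation ratio of $(1-1/e)^{2T}$. We compute, in time polynomial in $K$, $T$ and the number of locations, a deterministic policy that earns at least as much as the best randomized policy and exceeds the budget by at most the cost of four selections. No assumption is made on the transition matrices. If one selection costs at most a fraction $\eta$ of the budget, this gives a feasible deterministic policy of ratio $1-4\eta$ at every horizon. A complementary bound improves on $(1-1/e)^{2T}$ for all $\eta\le1$. The loss has the optimal order: unless P${}={}$NP, the best polynomial-time ratio is $1-\Theta(\eta)$, even relative to the deterministic optimum, and no constant ratio is achievable for $\eta>1$.
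\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{evice}-to-device (D2D) links allow a Master User (MU) to reach a cellular network through nearby terminals. These relays move, and the MU learns where one of them is only by paying to use it. Ibrahim, Assaad and Sayrac \cite{IAS} modeled the selection of relays as a Constrained Partially Observable Markov Decision Process (CPOMDP). The guarantee of their greedy policy decays exponentially with the horizon. In this paper, we show that the horizon need not enter the guarantee. What a deterministic policy must lose is governed by the cost of a single selection relative to the budget, and we determine the worst-case loss up to a constant factor.

\section{Concept and related work}
Under a budget constraint, the optimal policy of a CPOMDP may be randomized \cite{Kim}. A deterministic policy, like those of \cite{IAS}, always responds to the same observations in the same way. In a general constrained process, this restriction can be expensive. Suppose that an irrevocable first decision chooses between zero reward and cost, and unit reward and cost at every epoch. With budget $T/2$, a fair coin earns $T/2$, whereas a deterministic policy needs an extra budget of $T/2$ to earn anything. Relay selection has two features that exclude this example. Selecting a relay does not affect its motion, and it reveals the whole state of the relay. Our proofs rest on these features.

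\subsection{Related Work}
Theorem V.7 of \cite{IAS} states that
\begin{equation}\label{eq:old}
V_T^{r,G}\ge(1-1/e)^{2T}\,V_T^{r,B},
\end{equation}
where $V^{r,B}_T$ is the value found by constrained point-based value iteration and $V^{r,G}_T$ is the value found by its greedy version. Both algorithms handle vectors indexed by the joint locations of all the relays. Greedy point-based iteration goes back to Satsangi, Whiteson and Oliehoek \cite{SWO}. We take \eqref{eq:old} as a benchmark and do not use it in any proof.

For \emph{randomized} policies, it is classical that an expected budget decouples independent processes. This underlies the work of Whittle \cite{Whittle}, Yost and Washburn \cite{YW}, and Walraven and Spaan \cite{WS}. Guha, Munagala and Shi \cite{GMS} use linear programs indexed by the last observation and its age, for bandits with a constraint on each epoch. With the linear programming theory of constrained processes \cite{Altman}, these ideas solve the randomized version of our problem exactly (Lemma \ref{lem:lp}), and we claim no novelty for that step. Only one relay is randomized in the resulting solution. Rounding this relay up can, however, cost on the order of $T$ selections.

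For \emph{deterministic} policies, McMahan \cite{McM} gave a fully polynomial approximation scheme for explicitly listed constrained Markov decision processes. Here the state and action spaces are exponential in $K$, and Theorem \ref{th:limits} shows that such a scheme cannot be made polynomial in $K$ unless P${}={}$NP. That scheme also gives no bound on the gap to the randomized optimum.

Our method patches together two optimal solutions of a Lagrangian problem. The closest precedent known to us is the algorithm of Berger, Bonifaci, Grandoni and Sch\"afer \cite{BBGS} for budgeted matching, where patching loses the weight of two edges. Leaving a single branch undecided, so that the losses form a geometric series, is an idea familiar from Knuth and Yao \cite{KY}. Counting fractional components at a vertex is the usual Shapley--Folkman argument \cite{Starr}. The new ingredient is the chain of adaptive policies in Theorem \ref{th:chain}.

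\subsection{Contribution and Organization}
Let $\cb$ be the largest cost of selecting one relay for one epoch, let $\Cth$ be the budget, and let $\eta=\cb/\Cth$. We prove the following.
\begin{itemize}
\item A deterministic policy, computable in polynomial time, matches the randomized optimum with an extra cost of at most $4\cb$. Direct rounding of the linear program guarantees only $T\cb$.
\item With no extra cost, the ratio is at least $\max\{1-4\eta,\frac{1-\eta}{2-\eta},\frac1{T+1}\}$ whenever $\eta\le1$. This is larger than the ratio in \eqref{eq:old}, and it is measured against the true optimum.
\item A loss of order $\eta$ is unavoidable, and the condition $\eta\le1$ cannot be dropped from the ratio guarantee.
\item For $N$ users who share their observations, an extra cost of $N\lceil\log_2(T+1)\rceil\cb$ per user suffices.
\end{itemize}
Sections \ref{sec:model} and \ref{sec:problem} set up the problem. Section \ref{sec:policies} gives the policy, its guarantee and the lower bounds. Section \ref{sec:multi} treats several users, Section \ref{sec:num} evaluates the bounds, and Section \ref{sec:concl} concludes. The appendices contain the proofs.

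\section{System Model}\label{sec:model}
We use the model of \cite{IAS}.

\subsection{Network and Mobility Model}
Relay $i\in\{1,\dots,K\}$ occupies a location $X^i_t$ in a finite set $\cS$ at each epoch $t\in\{1,\dots,T\}$. The $K$ location processes are independent Markov chains with known initial laws and transition matrices. They need not be irreducible or aperiodic. The direct cellular link can be counted as a relay that never moves.

At epoch $t$, the MU selects any subset of the relays on the basis of its earlier observations. We write $A^i_t=1$ if relay $i$ is selected, and $A^i_t=0$ otherwise. The MU then observes $X^i_t$ for the selected relays only.

\subsection{Cost and Reward Model}
Selecting relay $i$ at epoch $t$ in location $x$ earns $r^i_t(x)\ge0$ and costs $c^i_t(x)\ge0$. A discount factor $\gamma\in[0,1]$ is included by taking $r^i_t=\gamma^tr_i$ and $c^i_t=\gamma^tc_i$. We put $\cb=\max_{i,t,x}c^i_t(x)$. The reward and the cost of a policy $\pi$ are
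\[
R(\pi)=\E\sum_{i,t}A^i_t\,r^i_t(X^i_t),\qquad C(\pi)=\E\sum_{i,t}A^i_t\,c^i_t(X^i_t).
\]

\section{Problem formulation}\label{sec:problem}
Given $\Cth>0$, a policy is \emph{feasible} if $C(\pi)\le\Cth$. We seek a feasible deterministic policy of large reward. Define
\[
V^*(B)=\max\{R(\pi):C(\pi)\le B\},\qquad \Phi(\rho)=\min\{C(\pi):R(\pi)\ge\rho\},
\]
where $\pi$ ranges over all randomized history-dependent policies. Here $B\ge0$, and the \emph{target} $\rho$ lies between $0$ and the reward of always selecting every relay. We abbreviate $V^*=V^*(\Cth)$. The value $V^{r,B}_T$ in \eqref{eq:old} is the reward of a feasible policy, so it is at most $V^*$.

For statements about computation, the data are rational. \emph{Polynomial time} means polynomial in $T$ and in the bit length of the data, which are listed relay by relay. A policy is returned as a description from which each decision can be computed in polynomial time.

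\section{Relay Selection Policies}\label{sec:policies}
\subsection{Exact Randomized Solution}
Consider one relay and drop its index. Add dummy states $X_0=X_{T+1}=*$ with zero reward and cost, and discard trajectories of probability zero. A \emph{node} is a pair $(t,x)$ with $0\le t\le T$ and $\Pr(X_t=x)>0$. A policy makes the \emph{move} $(t,x,v)$ if it observes $X_t=x$ and next selects the relay at epoch $v$. Every policy starts at $(0,*)$, and $v=T+1$ means that it stops. A \emph{rule} $f$ is a deterministic policy that makes the move $(t,x,f(t,x))$ at each node $(t,x)$.

Fix $\mu\ge0$ and put $g_t=\mu r_t-c_t$, so that $g_t\ge-\cb$. Starting from $U(T+1,*)=0$, define
\begin{align*}
Q(t,x,v)&=\E[g_v(X_v)+U(v,X_v)\mid X_t=x],\\
U(t,x)&=\max_{t<v\le T+1}Q(t,x,v)\ \ge0,\\
\delta(t,x,v)&=U(t,x)-Q(t,x,v)\ \ge0.
\end{align*}
A rule $f$ is \emph{$\mu$-optimal} if $\delta(t,x,f(t,x))=0$ at every node. The \emph{regret} of a single-relay policy is
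\begin{equation}\label{eq:L}
L(\pi)=U(0,*)-\mu R(\pi)+C(\pi).
\end{equation}
We write $U_i$ for the value $U(0,*)$ of relay $i$.

\begin{lemma}\label{lem:lp}
(a) The regret of a single-relay policy is the expected sum of $\delta$ over its moves.

(b) The values $V^*(B)$ and $\Phi(\rho)$ can be computed in polynomial time. So can a number $\mu\ge0$ and $\mu$-optimal rules $f_i^-,f_i^+$ such that
\[
\Phi(\rho)=\mu\rho-\sum_iU_i,\qquad \sum_iR(f_i^-)\le\rho\le\sum_iR(f_i^+).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:lp}.\end{proof}

\subsection{A Chain of Almost Optimal Policies}
We continue with one relay. A deterministic policy is a sequence of $\{0,1\}$-valued random variables $A_1,\dots,A_T$ in which $A_t$ is a function of the history $(Z_1,\dots,Z_{t-1})$. Here $Z_s=X_s$ if $A_s=1$, and $Z_s=\emptyset$ otherwise. Policies \emph{agree} where their variables $A_t$ are equal.

A history is \emph{heavy} if its probability exceeds $1/2$. There is at most one heavy history of each length $u$. Let $E_u(\pi)$ be the event that it occurs, and let $E_u(\pi)$ be empty if there is none. Then $E_0(\pi)$ is the sure event and $E_{u+1}(\pi)\subseteq E_u(\pi)$.

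\begin{definition}
Let $\pi$ and $\pi'$ be deterministic single-relay policies.
\begin{itemize}
\item They are \emph{twins} if, for some $0\le u\le T$, they agree everywhere through epoch $u$, and they agree at all epochs on the event $E_u(\pi)=E_u(\pi')$.
\item The policy $\pi'$ is an \emph{extension} of $\pi$ if it is obtained by setting $A_t=1$ at one fixed epoch $t$, on an event determined by the history of $\pi$ before $t$, and leaving all other decisions unchanged.
\end{itemize}
\end{definition}
An extension is a valid policy, because it can ignore the added observation. It satisfies
\begin{equation}\label{eq:ext}
R(\pi')\ge R(\pi),\qquad C(\pi')\le C(\pi)+\cb,\qquad L(\pi')\le L(\pi)+\cb.
\end{equation}
Twins may have very different costs, but they separate only after histories of probability at most $1/2$.

\begin{theorem}\label{th:chain}
Any two $\mu$-optimal rules $f^-,f^+$ are joined by a sequence of $O(T)$ deterministic policies, each of regret at most $2\cb$. Any two consecutive policies in it are twins, or one is an extension of the other. The sequence can be computed in polynomial time.
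\end{theorem}
\begin{proof}See Appendix \ref{app:chain}.\end{proof}

\subsection{Deterministic Rounding}
\subsubsection{Rounding algorithm}
For one relay and a target $\rho$, the procedure \textsc{Round} works as follows.
\begin{enumerate}
\item Compute $\mu,f^-,f^+$ by Lemma \ref{lem:lp}, and the chain of Theorem \ref{th:chain}.
\item Find consecutive policies with $R(\pi)\le\rho\le R(\pi')$. If $R(\pi)=\rho$, return $\pi$. Otherwise, if $\pi'$ is an extension of $\pi$, return $\pi'$.
\item In the remaining case, $\pi$ and $\pi'$ are twins. Wherever their common history first ceases to be heavy, choose by a linear program which of the two to follow. At most one of these choices is randomized.
\item Replace that randomized continuation by a recursive call of \textsc{Round}, with its conditional reward as the target.
\end{enumerate}
With $K$ relays, all but one follow rules from Lemma \ref{lem:lp}, and \textsc{Round} is applied to the remaining one.

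\subsubsection{Performance Evaluation}
The following is the main result.

\begin{theorem}\label{th:main}
(a) For every $B\ge0$, one can compute in polynomial time a deterministic policy $\pi$ with
\[
R(\pi)\ge V^*(B),\qquad C(\pi)\le B+4\cb.
\]
(b) If $\eta=\cb/\Cth\le1$, one can compute in polynomial time a feasible deterministic policy $\pi$ with
\begin{equation}\label{eq:ratio}
R(\pi)\ge\max\left\{1-4\eta,\ \frac{1-\eta}{2-\eta},\ \frac1{T+1}\right\}V^*.
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

For each $\eta<1$, the ratio in \eqref{eq:ratio} is bounded away from zero uniformly in $T$. It always exceeds the ratio in \eqref{eq:old}, since $(1-1/e)^{2T}<2^{-T}\le1/(T+1)$.

The next theorem limits further improvement. Let $V^{det}$ be the largest reward of a feasible deterministic policy.

\begin{theorem}\label{th:limits}
(a) For each $\eta\in(0,1)$, the infimum of $V^{det}/V^*$ over instances with this value of $\eta$ is at most $1-\eta$. For $\eta=1$ and each fixed $T$, it is at most $1/T$.

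(b) Fix an integer $m\ge1$ and numbers $\eta_0>1/m$ and $\epsilon>0$. Unless P${}={}$NP, no polynomial-time algorithm returns a feasible deterministic policy of reward at least $(1-1/m+\epsilon)V^{det}$ on all instances with $\eta\le\eta_0$. This holds even for $T=2$, $|\cS|=2$ and $\gamma=1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:limits}.\end{proof}

Take $m=\lfloor1/\eta_0\rfloor+1$ and assume P${}\ne{}$NP. For $\eta_0\le1$, the best polynomial-time ratio relative to $V^{det}$ then lies between $1-4\eta_0$ and $1/(1+\eta_0)$. For $\eta_0>1$, no positive constant ratio is achievable. By part (a), the constant $4$ in Theorem \ref{th:main} cannot be replaced by a number below $1$.

\section{Extension to the Multi-Player Scenario}\label{sec:multi}
In the centralized scenario of \cite{IAS}, there are $N$ users. At each epoch, a controller assigns each relay to any subset of the users, and observes the relay if this subset is nonempty. Each user has its own nonnegative rewards, its own costs in $[0,\cb]$, and its own budget. Let $V_N^*(B)$ be the largest total reward of a randomized policy under which every user has expected cost at most $B$.

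\begin{theorem}\label{th:multi}
There is a deterministic policy of total reward at least $V_N^*(B)$ under which every user has expected cost at most $B+N\lceil\log_2(T+1)\rceil\cb$. For fixed $N$, it can be computed in polynomial time.
\end{theorem}
\begin{proof}See Appendix \ref{app:multi}.\end{proof}

Reserving the extra cost in advance gives a feasible policy of ratio $1-N\lceil\log_2(T+1)\rceil\eta$, when this number is positive. For $N=1$ and $T\le7$, this is better than $1-4\eta$.

\section{Numerical Comparison}\label{sec:num}
The table evaluates the single-user guarantees for $\cb=125$ and $\Cth=200\,T$. Its first row has the horizon and the budget used in \cite{IAS}. The entries are values of the bounds, not simulation results. The column $1-T\eta$ corresponds to direct rounding of the linear program.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$T$ & $(1-1/e)^{2T}$ & $1-T\eta$ & Theorem \ref{th:main} & Theorem \ref{th:multi}\\\hline
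$5$ & $1.0\times10^{-2}$ & $0.375$ & $0.500$ & $0.625$\\
$20$ & $1.1\times10^{-8}$ & $0.375$ & $0.875$ & $0.844$\\
$100$ & $1.4\times10^{-40}$ & $0.375$ & $0.975$ & $0.956$\\\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:concl}
In single-user relay selection with an expected budget, the cost of four extra selections compensates for the absence of randomization, whatever the horizon and the mobility. The resulting polynomial-time ratio $1-4\eta$ has a loss of optimal order. We have not determined the best additive constant, which lies between $1$ and $4$. We also leave open whether the logarithm can be removed for several users.

\appendices
\section{Proof of Lemma \ref{lem:lp}}\label{app:lp}
(a) By conditioning on the coins, we may assume that the policy is deterministic. Nothing is observed between consecutive selections, so the event that the move $(t,x,v)$ is made is determined by $X_1,\dots,X_t$. By the Markov property, the expected sum of $\delta$ over the moves therefore equals the expected sum of
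\[
U(t,X_t)-g_v(X_v)-U(v,X_v)
\]
over the moves. This sum telescopes, and its expectation is \eqref{eq:L}.

(b) Take any policy for the $K$ relays. Fix its coins and the trajectories of all the relays other than $i$. These are independent of relay $i$, and once they are fixed, the selections of relay $i$ form a deterministic single-relay policy. Averaging over the fixed data, the probabilities $y_i(t,x,v)\ge0$ of the moves of relay $i$ satisfy
\begin{equation}\label{eq:flow}
\sum_vy_i(0,*,v)=1,\qquad
\sum_{w>v}y_i(v,z,w)=\sum_{t<v,\;x}y_i(t,x,v)\Pr(X^i_v=z\mid X^i_t=x)
\end{equation}
at all nodes $(v,z)$ with $v\ge1$. Conversely, any nonnegative solution of \eqref{eq:flow} is realized by choosing the move at each node with probability proportional to $y_i$. Both sides of the second equation give the probability of selecting relay $i$ at epoch $v$ in location $z$. Hence $R$ and $C$ are linear in $y$, and $V^*(B)$ and $\Phi(\rho)$ are values of linear programs with $O(K|\cS|T^2)$ variables.

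Let $\mu\ge0$ be an optimal multiplier of the constraint $R\ge\rho$. Duality and part (a) give
\[
\Phi(\rho)=\mu\rho+\min_y\,(C(y)-\mu R(y))=\mu\rho-\sum_iU_i.
\]
An optimal solution $y$ for $\Phi(\rho)$ attains this minimum, so it uses only moves with $\delta=0$. Backward induction restricted to such moves gives rules $f_i^-$ and $f_i^+$ of least and greatest reward. Thus
\[
\sum_iR(f_i^-)\le R(y)\le\sum_iR(f_i^+),
\]
and $R(y)\ge\rho$. If $\mu>0$, complementary slackness gives $R(y)=\rho$. If $\mu=0$, stopping at once has $\delta=0$, so $\sum_iR(f_i^-)=0\le\rho$. In both cases the claimed inequalities hold. \qed

\section{Proof of Theorem \ref{th:chain}}\label{app:chain}
We first show that an optimal selection epoch remains almost optimal, on average, after an earlier observation is inserted.

\begin{lemma}\label{lem:insert}
If $\delta(b,x,v)=0$ and $b<s<v$, then $\E[\delta(s,X_s,v)\mid X_b=x]\le\cb$.
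\end{lemma}
\begin{proof}
The Markov property gives $\E[Q(s,X_s,v)\mid X_b=x]=Q(b,x,v)=U(b,x)$. Also,
\[
\E[U(s,X_s)\mid X_b=x]=Q(b,x,s)-\E[g_s(X_s)\mid X_b=x]\le U(b,x)+\cb.
\]
Subtract the first relation from the second.
\end{proof}

For $1\le b\le T$, let $\sigma^b$ be the extension of $f^+$ that always selects at epoch $b$. Let $\varphi^b$ agree with $\sigma^b$ through epoch $b$ and then follow $f^-$ from the node $(b,X_b)$. Put $\sigma^0=f^+$, $\varphi^0=f^-$ and $\varphi^{T+1}=f^+$; these three policies have regret zero. On each trajectory, every move of $\varphi^b$ is a move of $\sigma^b$ or has $\delta=0$. By Lemma \ref{lem:lp}(a) and \eqref{eq:ext},
\begin{equation}\label{eq:phi}
L(\varphi^b)\le L(\sigma^b)\le\cb\qquad(0\le b\le T).
\end{equation}
It suffices to join each $\varphi^b$ with $b\le T$ to some $\varphi^v$ with $v>b$ by a valid sequence of $O(v-b)$ steps. Starting from $b=0$ and concatenating these sequences then gives the chain.

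Fix $b$, and write $\sigma=\sigma^b$ and $E_u=E_u(\sigma)$. If $E_b$ is empty, then $\varphi^b$ and $\sigma$ are twins. In this case the sequence $\varphi^b,\sigma,\varphi^{T+1}$ is valid.

Otherwise $X_b$ has a constant value $x$ on $E_b$, because $b=0$ or $\sigma$ selects at $b$. Put $v=f^-(b,x)$, and define the following policies.
\begin{itemize}
\item For $b\le u<v$, the policy $\psi_u$ follows $\sigma$ through epoch $u$. Outside $E_u$, it follows $\sigma$ to the end. On $E_u$, it is idle at epochs $u+1,\dots,v-1$; if $v\le T$, it then selects at $v$ and follows $f^-$ from $(v,X_v)$.
\item For $b\le u<v-1$, the policy $\psi'_u$ equals $\psi_u$, except that on $E_u$ it also copies the decision of $\sigma$ at epoch $u+1$.
\item The policy $\hat\varphi$ is the extension of $\varphi^v$ that always selects at epoch $b$. If $b=0$, then $\hat\varphi=\varphi^v$.
\end{itemize}
We use the sequence
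\begin{equation}\label{eq:seq}
\varphi^b,\ \psi_b,\ \psi'_b,\ \psi_{b+1},\ \psi'_{b+1},\ \dots,\ \psi_{v-1},\ \hat\varphi,\ \varphi^v .
\end{equation}

\emph{Consecutive policies.}
\begin{enumerate}
\item The policies $\varphi^b$ and $\psi_b$ agree with $\sigma$ through $b$. On $E_b$, both move to $f^-(b,x)=v$ and continue with $f^-$. Hence they are twins.
\item The policy $\psi'_u$ equals $\psi_u$ or adds a selection at $u+1$ on $E_u$. Hence it is an extension of $\psi_u$.
\item The policies $\psi'_u$ and $\psi_{u+1}$ agree with $\sigma$ through $u+1$. On $E_{u+1}\subseteq E_u$, both wait until $v$ and continue with $f^-$. Hence they are twins.
\item The policy $\varphi^v$ agrees with $f^+$ through $v-1$, so $\hat\varphi$ agrees with $\sigma$ through $v-1$. The same is true of $\psi_{v-1}$. If $v\le T$, then on $E_{v-1}$ both $\psi_{v-1}$ and $\hat\varphi$ select at $v$ and continue with $f^-$. If $v=T+1$, they are equal. Hence they are twins.
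\item The policy $\hat\varphi$ is an extension of $\varphi^v$ by definition.
\end{enumerate}

\emph{Regrets.} By \eqref{eq:phi} and \eqref{eq:ext}, the policies $\varphi^b$, $\varphi^v$ and $\hat\varphi$ have regret at most $2\cb$. Let $\psi$ be $\psi_u$ or $\psi'_u$. If $E_u$ is empty, then $\psi=\sigma$ and \eqref{eq:phi} applies.

Otherwise, the decisions of $\sigma$ through epoch $u+1$ are constant on $E_u$. So the last epoch $s<v$ at which $\psi$ selects, counting epoch $0$ as a selection, is constant on $E_u$. Moreover $s\ge b$. On each trajectory, every move of $\psi$ is a move that $\sigma$ makes on that trajectory, a move prescribed by $f^-$, or the move $(s,X_s,v)$ made on $E_u$. Since $\delta\ge0$, Lemma \ref{lem:lp}(a) gives
\[
L(\psi)\le L(\sigma)+\E[\mathbf 1_{E_u}\delta(s,X_s,v)].
\]
Now $E_u\subseteq\{X_b=x\}$. If $s=b$, the last term is zero because $\delta(b,x,v)=0$. If $s>b$, it is at most $\E[\delta(s,X_s,v)\mid X_b=x]$, which is at most $\cb$ by Lemma \ref{lem:insert}. Thus $L(\psi)\le2\cb$.

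\emph{Computation.} Each policy above needs to remember only the epoch, the rule it is following, its next scheduled selection, and whether its history is still the heavy one. It is therefore an automaton with polynomially many states. A forward pass finds the heavy histories. Dynamic programming on the product of the automaton and the Markov chain gives the reward and the cost of the policy, also conditionally on any given history. \qed

\section{Proof of Theorem \ref{th:main}}\label{app:main}
\begin{lemma}\label{lem:one}
For one relay and any target $\rho$, \textsc{Round} returns in polynomial time a deterministic policy of reward at least $\rho$ and cost at most $\Phi(\rho)+4\cb$.
\end{lemma}
\begin{proof}
We use induction on $T$, over all single-relay instances with costs at most $\cb$. The case $T=0$ is trivial. For $T\ge1$, Lemma \ref{lem:lp} and \eqref{eq:L} show that every policy $\pi$ satisfies
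\begin{equation}\label{eq:cost}
C(\pi)=\Phi(\rho)+\mu(R(\pi)-\rho)+L(\pi).
\end{equation}
Since $R(f^-)\le\rho\le R(f^+)$, the chain contains consecutive policies with $R(\pi)\le\rho\le R(\pi')$. By \eqref{eq:cost}, $C(\pi)\le\Phi(\rho)+2\cb$. This settles the case $R(\pi)=\rho$. If $\pi'$ is an extension of $\pi$, then $C(\pi')\le\Phi(\rho)+3\cb$ by \eqref{eq:ext}, which also suffices.

In the remaining case $R(\pi)<R(\pi')$, so $\pi$ is not an extension of $\pi'$ either. The two policies are therefore twins, say with parameter $u$. Choose $\theta\in[0,1]$ with $(1-\theta)R(\pi)+\theta R(\pi')=\rho$. Averaging \eqref{eq:cost} shows that the corresponding mixture costs at most $\Phi(\rho)+2\cb$.

Call a history $h$ of length $t\in\{1,\dots,u\}$ an \emph{exit} if its probability $p_h$ lies in $(0,1/2]$ and its prefix of length $t-1$ is heavy. The exits are the same for both policies, and their events partition the complement of $E_u(\pi)$. An idle epoch does not change the probability of a history, so each exit ends with an observation $X_t=x$. There are thus at most $T|\cS|$ exits. Conditionally on an exit, the future is a single-relay instance started at $(t,x)$, with horizon $T-t<T$.

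The two policies differ only in their continuations after exits. After the exit $h$, follow $\pi'$ with probability $\theta_h$, and follow $\pi$ otherwise. The reward and the cost are affine in $(\theta_h)$. Minimize the cost subject to $0\le\theta_h\le1$ and the single equation $R=\rho$. The choice $\theta_h\equiv\theta$ is admissible, so the minimum is at most $\Phi(\rho)+2\cb$. An optimal vertex has at most one fractional coordinate. If it has none, we are done.

Otherwise let $h$ be the fractional exit, and let $\rho'$ and $C'$ be the conditional reward and cost of its randomized continuation. In the shorter instance, the minimum cost for the target $\rho'$ is at most $C'$. By induction, the recursive call returns a deterministic continuation of reward at least $\rho'$ and cost at most $C'+4\cb$. After this substitution, the whole policy is deterministic and has reward at least $\rho$. Its cost is at most
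\[
\Phi(\rho)+2\cb+p_h\cdot4\cb\le\Phi(\rho)+4\cb.
\]

Each call makes at most one recursive call, so there are at most $T$ nontrivial calls. Each stores two automata and a table of exits. Within a call, the numbers $p_h$ and the coefficients of the affine reward function have a common denominator of polynomial length, which does not depend on $\rho$. The new target has the form $\rho'=(\rho-a)/p_h$, where $a$ is the expected reward of the decisions already fixed. The length of the target thus grows by a polynomial additive amount per call. The total time is polynomial.
\end{proof}

\emph{Proof of (a).} Apply Lemma \ref{lem:lp} with $\rho=V^*(B)$, so that $\Phi(\rho)\le B$. Starting with all the rules $f_k^-$, replace them one at a time by $f_k^+$. For some relay $i$, the joint policies $\Pi^-$ and $\Pi^+$ just before and after its replacement satisfy
\[
R(\Pi^-)\le\rho\le R(\Pi^+).
\]
Keep the rules of the other relays. If their total reward is $\rho-\rho_i$, then their total cost is $\mu(\rho-\rho_i)-\sum_{k\ne i}U_k$, because they have regret zero. Since $R(f_i^-)\le\rho_i\le R(f_i^+)$, some mixture of $f_i^-$ and $f_i^+$ has reward $\rho_i$ and cost $\mu\rho_i-U_i$. Lemma \ref{lem:one} therefore gives a deterministic policy for relay $i$ of reward at least $\rho_i$ and cost at most $\mu\rho_i-U_i+4\cb$. The total reward is at least $\rho$, and the total cost is at most
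\[
\mu\rho-\sum_kU_k+4\cb=\Phi(\rho)+4\cb\le B+4\cb.
\]

\emph{Proof of (b).} We construct feasible deterministic policies for the three terms of \eqref{eq:ratio} and return the best one.

The first term matters only if $\eta<1/4$. Apply (a) with $B=(1-4\eta)\Cth$. The resulting policy is feasible. Mixing an optimal policy with the idle policy shows that $V^*(B)\ge(1-4\eta)V^*$.

For the other two terms, take $\rho=V^*$ and construct $\mu$, $i$, $\Pi^-$ and $\Pi^+$ as in (a). Put $\bar U=\sum_kU_k$. Then
\begin{equation}\label{eq:minus}
0\le C(\Pi^-)=\mu R(\Pi^-)-\bar U\le\mu V^*-\bar U\le\Cth,
\end{equation}
so $\Pi^-$ is feasible. Moreover,
\[
V^*\le R(\Pi^+)\le R(\Pi^-)+\sum_{t=1}^T\E\,r^i_t(X^i_t).
\]
Each term of the last sum is the reward of a policy that makes a single selection. Such a policy is feasible because $\eta\le1$. One of these $T+1$ policies thus earns at least $V^*/(T+1)$.

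For the middle term, we may assume that $\eta<1$ and that $\Pi^+$ is infeasible, since otherwise the term is zero or $\Pi^+$ is optimal. Then $\mu R(\Pi^+)-\bar U>\Cth$, so $\mu>0$. Let $\Pi^{(t)}$ be $\Pi^+$ with relay $i$ left idle after epoch $t$. The policy $\Pi^{(0)}$ costs no more than $\Pi^-$, and $\Pi^{(T)}=\Pi^+$. So there is a first $t\ge1$ for which $\Pi^{(t)}$ is infeasible.

Let $A_s$ be the decisions of $f_i^+$, drop the index $i$ from the single-relay quantities, and put $G_s=\E[A_sg_s(X_s)]$. We have
\[
\sum_sG_s=U_i\ge Q(0,*,t)=\E\,g_t(X_t)+\E\,U(t,X_t),\qquad \sum_{s>t}G_s\le\E\,U(t,X_t).
\]
The last inequality follows by conditioning on $X_1,\dots,X_t$ and applying Lemma \ref{lem:lp}(a) to the instance started at $(t,X_t)$. Hence
\[
\sum_{s<t}G_s\ge\E[(1-A_t)g_t(X_t)]\ge-\E[(1-A_t)c_t(X_t)]\ge\E[A_tc_t(X_t)]-\cb.
\]
Every other relay $k$ contributes $U_k\ge0$ to $\mu R-C$. Therefore
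\[
\mu R(\Pi^{(t-1)})\ge C(\Pi^{(t-1)})+\E[A_tc_t(X_t)]-\cb=C(\Pi^{(t)})-\cb>(1-\eta)\Cth.
\]
Together with \eqref{eq:minus}, this gives
\[
\mu V^*\le\bar U+\Cth\le\mu R(\Pi^-)+\frac{\mu R(\Pi^{(t-1)})}{1-\eta}.
\]
So one of the feasible policies $\Pi^-$ and $\Pi^{(t-1)}$ earns at least $\frac{1-\eta}{2-\eta}V^*$. \qed

\section{Proof of Theorem \ref{th:limits}}\label{app:limits}
(a) Take one relay that never moves and is in a good location with probability $q\in(0,1)$. A selection costs $1$. It earns $1$ in the good location and $0$ otherwise. Let $\Cth=1/\eta$.

A deterministic policy that is not idle makes its first selection at a fixed epoch, with cost $1$ and expected reward $q$. Later selections earn at most their cost. Hence $V^{det}\le\Cth-1+q$.

The policy that selects at epoch $1$, and continues only if the location is good, has reward $qT$ and cost $D=1+q(T-1)$. If $D\ge\Cth$, running it with probability $\Cth/D$ shows that $V^*\ge\Cth qT/D$. Letting $T\to\infty$ and then $q\to0$ gives the bound $1-\eta$. For $\eta=1$, we obtain $V^{det}/V^*\le D/T$, which tends to $1/T$ as $q\to0$.

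(b) We reduce from the NP-complete Subset Sum problem \cite{GJ}. Given positive integers $a_1,\dots,a_n$ with sum $W$, and an integer $1\le\ell\le W$, it asks whether $a(J)=\sum_{j\in J}a_j$ equals $\ell$ for some $J$. Fix a rational constant $0<\beta_0\le1/(2m)$ so small that
\begin{equation}\label{eq:beta}
\frac1{m(1-\beta_0^2/2)}\le\eta_0,\qquad m-1+\beta_0<\Big(1-\frac1m+\epsilon\Big)m(1-\beta_0).
\end{equation}
Put $\beta=\beta_0/W^3$, $T=2$ and $\cS=\{1,2\}$. There are two kinds of relays.
\begin{itemize}
\item For $1\le j\le n$, \emph{probe} $j$ is in location $1$ with probability $p_j=1-\beta a_j+\beta^2a_j^2/2$, independently at each epoch. In both locations, its reward is $0$ and its cost is $\beta a_j(1-\beta\ell)$.
\item Each of $m$ \emph{servers} is in location $1$ at epoch $1$ and in location $2$ at epoch $2$. In location $1$, its reward and cost are $0$. In location $2$, its reward is $1$ and its cost is $1/m$.
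\end{itemize}
Set $\Cth=1-\beta^2\ell^2/2+\beta^2/4$. The instance has polynomial size. It has $\cb=1/m$, and $\eta\le\eta_0$ by \eqref{eq:beta}.

For a set $J$ of probes, let $F(J)=\beta a(J)(1-\beta\ell)+\prod_{j\in J}p_j$. For $z\ge0$, we have $|e^{-z}-(1-z+z^2/2)|\le z^3/6$. Apply this to each $p_j$. All the factors lie in $[0,1]$, so their product differs from $e^{-\beta a(J)}$ by at most $\sum_j(\beta a_j)^3/6\le(\beta W)^3/6$. Applying the estimate once more to $e^{-\beta a(J)}$ gives
\[
\left|F(J)-\Big(1-\frac{\beta^2\ell^2}2+\frac{\beta^2(a(J)-\ell)^2}2\Big)\right|\le\frac{(\beta W)^3}3=\frac{\beta_0\beta^2}3<\frac{\beta^2}4.
\]
Since $a(J)-\ell$ is an integer, $F(J)\le\Cth$ holds exactly when $a(J)=\ell$.

Let $H_J$ be the event that all the probes in $J$ are in location $1$ at epoch $1$. Then $\Pr(H_J)=\prod_{j\in J}p_j\ge1-\beta W\ge1-\beta_0$.

Suppose that $a(J)=\ell$. Select $J$ at epoch $1$, and select all the servers at epoch $2$ exactly when $H_J$ occurs. This policy costs $F(J)\le\Cth$, so $V^{det}\ge m(1-\beta_0)$.

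Conversely, consider a feasible deterministic policy whose set $J$ of probes at epoch $1$ has $a(J)\ne\ell$. Its second decision is constant on $H_J$. This decision cannot include all the servers, because the cost would then be at least $F(J)>\Cth$. Its reward is therefore at most $m-\Pr(H_J)\le m-1+\beta_0$.

By \eqref{eq:beta}, whenever the Subset Sum instance has a solution, the first decision of any feasible deterministic policy with the stated ratio exhibits one. \qed

\section{Proof of Theorem \ref{th:multi}}\label{app:multi}
A \emph{block} consists of a relay and an interval of epochs $s+1,\dots,e$, where either $s=0$ or all the users select this relay at epoch $s$. A block policy may use $X_s$, its own observations inside the block, and coins.

Block policies are described by a flow polytope as in \eqref{eq:flow}. The flow leaving $(s,x)$ is now $\Pr(X_s=x)$, and a move also names the nonempty set of users that makes the next selection. For fixed $N$, this polytope has polynomial size. Its vertices correspond to deterministic policies. Indeed, each node is visited at most once, so the flow is affine in the move probabilities at any one node. If two moves from a node have positive flow, perturbing their probabilities in both directions shows that the flow is not a vertex.

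Start with $K$ \emph{open} blocks, one for each relay, each covering all $T$ epochs. In round $k\ge1$, maximize the total reward over the product of the polytopes of the open blocks, subject to a total cost of at most $B+(k-1)N\cb$ for each user. These totals include the decisions fixed in earlier rounds. We maintain that this program is feasible with value at least $V_N^*(B)$. For $k=1$, this follows from the conditioning argument of Appendix \ref{app:lp}.

Take an optimal vertex. Only $N$ inequalities have been added to the product polytope, so the vertex lies in a face of the product of dimension at most $N$. Hence all but at most $N$ blocks are at vertices of their own polytopes. Fix the deterministic policies of the blocks that are at vertices, and close them.

In each remaining block, let all the users select the relay at a middle epoch $t$. Replace the block by the blocks $s+1,\dots,t-1$ and $t+1,\dots,e$, omitting empty ones. We check that the new blocks can reproduce the expected rewards and costs of the old policy at all epochs other than $t$.

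The left block runs the old policy. The right block knows $X_t$. It draws a fictitious path $(X_s,\dots,X_{t-1})$ from its conditional law given $X_t$, simulates the old policy through epoch $t$ with fresh coins, and continues this policy on the true observations. By the Markov property, the fictitious past, $X_t$ and the true future have the original joint law. This proves the assertion.

At epoch $t$, the reward does not decrease, and the cost of each user rises by at most $\cb$. At most $N$ blocks are split, so the program of round $k+1$ is again feasible with value at least $V_N^*(B)$.

A block of length $l$ is replaced by blocks of length at most $\lfloor l/2\rfloor$. After $\lceil\log_2(T+1)\rceil$ rounds, no open block remains. The fixed decisions then form a deterministic policy with the stated reward and costs. \qed

\end{document}
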